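\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\veps}{\varepsilon}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Gi}{Gi}

\begin{document}

\title[Hiding the extent of instability]{How many interventions hide the extent of instability of a nearly-unstable process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
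Badreau and Pro\"ia proposed a test of $\alpha=\alpha_0$ for an autoregression with spectral radius $1-c/n^{\alpha}$ driven by a white noise. We ask how far any test can go when up to $s$ of the $n$ Gaussian innovations are altered by interventions that may react to the path. For known $c$, $s$ and order, the minimax separation rate for the spectral radius is $(c/n^{\alpha_0}+s/n)^{1/2}(n^{-1/2}+s/n)$. Their rate thus survives if and only if $s=O(n^{\min(1-\alpha_0,1/2)})$, and beyond $n^{\min(1-2\alpha_0/3,\,2-2\alpha_0)}$ interventions $\alpha_0$ cannot be told from a unit root. When the stable part and the noise variance are known, we also find the exact constants, and the transition changes nature at $\alpha_0=3/4$. Below it, the best power against a fixed alternative drops from one to the level at $s\approx0.27\,c^{2/3}n^{1-2\alpha_0/3}$, with a constant given by the Airy function. Above it, the best power follows an explicit Gaussian curve.
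\end{abstract}

\maketitle

\begin{center}
\textbf{Keywords}: Nearly-unstable autoregression, Minimax test, Innovation outliers, Impulse control.
\end{center}

\section{Introduction and Motivation}

Long economic series contain a few exceptional dates, and it has been understood since \citet{Perron89} that such dates can decide the outcome of a unit root test. Procedures that resist outliers were developed by \citet{Lucas95} and \citet{CG09}, among others, and tests based on signs by \citet{CD95} and \citet{SS01}. Exceptional events are often responses to the series itself: an authority steps in because a rate has drifted too far. \citet{Cav05} showed that confining an integrated process between bounds changes the limit laws of the usual statistics. In another direction, \citet{Blough92} and \citet{Faust96} proved that unit roots cannot be tested if the serial correlation of the errors is unrestricted. The learning and control literature offers estimators of linear dynamics under various kinds of adversarial corruption, see \citet{Bhatia16}, \citet{KL24,KL26}, \citet{KM25} and \citet{RT26}. To our knowledge, none of these works determines how many reactive shocks make a given degree of mean reversion undetectable. For independent data the corresponding theory is classical. It goes back to \citet{Huber65}, and $s$ corrupted values among $n$ lead to the rate $n^{-1/2}+s/n$, see \textit{e.g.} \citet{CGR18}.

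\smallskip

Nearly-unstable processes provide the scale on which to ask this question. \citet{GP06} and \citet{PM07} showed that a root $1-c/n^{\alpha}$, $0<\alpha<1$, is estimated by least squares at the rate $n^{-(1+\alpha)/2}$, and \citet{CM25} obtained local asymptotic normality results for the Gaussian first-order model. \citet{BP23} made $\alpha$ the object of inference and called it the extent of instability. For an AR$(p)$ process with one dominant root and known $c$, they test $\alpha=\alpha_0$ against $\alpha>\alpha_0$ with a statistic that locates $\alpha$ within
\begin{equation}\label{RateBP}
(\ln n)^{-1}\,n^{-(1-\alpha_0)/2}.
\end{equation}
They apply it to the Nelson--Plosser series, which span two world wars and the Great Depression. Their theory assumes a white noise at every date.

\smallskip

We determine how many dates can be exempted from this assumption, whatever the test. Since the process has size $n^{\alpha_0/2}$, the theory for independent data suggests the answer $n^{1-\alpha_0/2}$. The true answer is the smaller number
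\begin{equation}\label{Crit}
s_n^*=n^{\min(1-2\alpha_0/3,\;2-2\alpha_0)}.
\end{equation}
The reason is that the information on $\alpha$ comes from the long excursions of the process, and one intervention is enough to end an excursion. Section \ref{SecMain} gives the minimax rate for every order $p$, and then the exact constants on both sides of $\alpha_0=3/4$ for known nuisance parameters. Section \ref{SecEx} describes the interventions that realize the lower bounds. Section \ref{SecConclu} lists what remains open, and Section \ref{SecProofs} contains the proofs.

\section{Testing under Interventions}\label{SecMain}

Let $B$ be the lag operator and $\Theta_\beta(z)=1-\beta_1z-\dots-\beta_{p-1}z^{p-1}$. We observe $X_1,\dots,X_n$, where $X_k=0$ for $k\le0$ and
\begin{equation}\label{Model}
(1-\lambda_1\rho B)\,\Theta_\beta(B)\,X_k=\sigma(\veps_k+\xi_k),\qquad \rho=1-\delta,\qquad \delta=\frac{c}{n^{\alpha}}.
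\end{equation}
The order $p\ge1$, the sign $\lambda_1=\pm1$ and $c>0$ are fixed and known, and $\sigma>0$. The value $\alpha=+\infty$ stands for a unit root. The row index $n$ is omitted. For some filtration $(\cF_k)$, we assume the following.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \textit{Noise}. Each $\veps_k$ is standard Gaussian, $\cF_k$-measurable and independent of $\cF_{k-1}$.
\item\label{A2} \textit{Stable part}. The vector $\beta$ lies in a known compact set $\cB$, and no $\Theta_b$ with $b\in\cB$ vanishes on the closed unit disc.
\item\label{A3} \textit{Interventions}. Each $\xi_k$ is $\cF_k$-measurable with $|\xi_k|\le n^2$, and at most $s=s_n$ of them are non-zero. The integer $s$ is known.
\end{enumerate}

An intervention may thus depend on the past and on the current innovation, but not on the future. Its date is not observed. The bound $n^2$ is needed only in Theorem \ref{ThmRate}(ii), for $p\ge2$. We take $\lambda_1=1$ and return to $\lambda_1=-1$ in Section \ref{SecNeg}.

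Fix $0<\alpha_0<1$ and a level $0<\gamma<1$. For $\alpha_0<\alpha_1\le+\infty$, set $\delta_i=c/n^{\alpha_i}$ and $\rho_0=1-\delta_0$, and consider
\[
\cH_0:\ \alpha=\alpha_0\qquad\text{against}\qquad\cH_1:\ \alpha\ge\alpha_1.
\]
Each hypothesis contains all the laws allowed by \ref{A1}--\ref{A3}, which we call admissible. The best guaranteed power is
\[
\Pi_n=\sup\Big\{\inf_{\cH_1}\dE[\phi]\ :\ \phi\text{ is a randomized test with }\sup_{\cH_0}\dE[\phi]\le\gamma\Big\}.
\]
Let $\Pi_n^*$ be the same quantity when $(\beta,\sigma)$ is known, so that $\gamma\le\Pi_n\le\Pi_n^*$. In that case it is equivalent to observe $Y_k=\sigma^{-1}\Theta_\beta(B)X_k$, which satisfies
\begin{equation}\label{AR1}
Y_k=(1-\delta)Y_{k-1}+\veps_k+\xi_k,\qquad Y_0=0.
\end{equation}
Hence $\Pi_n^*$ does not depend on $(p,\beta,\sigma)$.

\subsection{The nuisance parameters are unknown}

Define
\begin{equation}\label{DefRate}
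\ell=\Big(\delta_0+\frac sn\Big)^{-1/2}\qquad\text{and}\qquad r_n=\frac1\ell\Big(\frac1{\sqrt n}+\frac sn\Big).
\end{equation}
Our test uses the hierarchical regressors of \citet{BP23}, with the first one rescaled. With $V_k^0=X_k-\rho_0X_{k-1}$, let
\[
\Psi_k=\big(X_k/\ell,\,V^0_k,\,\dots,\,V^0_{k-p+2}\big)^T\qquad\text{and}\qquad e_k(b)=\Theta_b(B)V_k^0 .
\]
For $v$ in $\cV=\{v\in\mathbb Z^p:0<\|v\|\le n\}$, and with $K_p=\sum_{v\in\mathbb Z^p\setminus\{0\}}\|v\|^{-p-1}$, let
\[
w_k(v)=\sgn(v^T\Psi_{k-1})\,\ind_{\{|v^T\Psi_{k-1}|>\|\Psi_{k-1}\|_1\}},\qquad
t(v,\gamma)=\sqrt{2n\ln(K_p\|v\|^{p+1}/\gamma)} .
\]
We reject $\cH_0$ when
\begin{equation}\label{SignTest}
\forall\,b\in\cB,\ \exists\,v\in\cV,\qquad\sum_{k=1}^nw_k(v)\sgn(e_k(b))>2s+t(v,\gamma).
\end{equation}

\begin{thm}\label{ThmRate}
Assume \ref{A1}--\ref{A3}, and let $\alpha_1>\alpha_0$ possibly depend on $n$.
\begin{enumerate}[label=(\roman*)]
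\item If $(\delta_0-\delta_1)/r_n\to0$, then $\Pi_n^*\to\gamma$, and so $\Pi_n\to\gamma$.
\item If $(\delta_0-\delta_1)/r_n\to+\infty$, then $\Pi_n\to1$, and the test \eqref{SignTest} achieves this limit.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecPfRate}.
\end{proof}

To read this in terms of $\alpha$, note that $(\delta_0-\delta_1)/\delta_0\asymp\min(1,(\alpha_1-\alpha_0)\ln n)$ and
\[
\frac{r_n}{\delta_0}\asymp n^{-(1-\alpha_0)/2}\Big(1+\frac{s}{n^{1-\alpha_0}}\Big)^{1/2}\Big(1+\frac s{\sqrt n}\Big).
\]
So \eqref{RateBP} cannot be improved for Gaussian noise, and it remains attainable exactly when $s=O(n^{\min(1-\alpha_0,1/2)})$. For a fixed $\alpha_1$, unit root included, $\Pi_n\to1$ if $s/s_n^*\to0$ and $\Pi_n\to\gamma$ if $s/s_n^*\to+\infty$, where $s_n^*$ is given in \eqref{Crit}.

For $p=1$ the rate is reached without knowing $s$, $c$ or $\sigma$. Let $\widehat\rho_n$ be a median of the ratios $X_k/X_{k-1}$ with $X_{k-1}\ne0$, an estimator due to \citet{Hurwicz50}.

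\begin{prop}\label{PropMed}
Assume \ref{A1} and \ref{A3}, with $p=1$ and $s=o(n)$. Uniformly over the admissible laws with $\alpha\ge\alpha_0$, we have $\widehat\rho_n-\rho=O_p(r_n)$. If the $\xi_k$ are deterministic, then $\widehat\rho_n-\rho=O_p(\sqrt{\delta_0}\,(n^{-1/2}+s/n))$.
\end{prop}
\begin{proof}
See Section \ref{SecPfMed}.
\end{proof}

In particular, $o(n^{1-\alpha_0/2})$ deterministic shocks do not prevent consistent testing when $p=1$. The smaller exponent in \eqref{Crit} is caused by feedback.

\subsection{The nuisance parameters are known}

We now look at $s\asymp s_n^*$. Let $A(y)=\Ai(2^{1/3}y)$, where $\Ai$ is the Airy function. Lemma \ref{LemAiry} shows that the equation
\begin{equation}\label{EqAiry}
\Big(\frac1a-\frac{a^2}6\Big)A(a)=\int_a^{\infty}(y-2\kappa_a)A(y)\,dy,\qquad\text{where}\quad\kappa_a=\frac1{2a^2}+\frac a6,
\end{equation}
has a unique root $a_*$ in $(0,6^{1/3})$. We set $\kappa=\kappa_{a_*}$. Numerically, $a_*\approx1.37$ and $\kappa\approx0.49$.

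\begin{thm}\label{ThmAiry}
Assume \ref{A1}--\ref{A3}. Fix $0<\alpha_0<3/4$ and $\alpha_1\in(\alpha_0,+\infty]$, and suppose that $s\sim\tau\,n^{1-2\alpha_0/3}$ with $\tau>0$. Let $\tau_*=\kappa\,(c^2/2\pi)^{1/3}$. Then
\[
\Pi_n^*\to1\quad\text{if }\tau<\tau_*,\qquad\qquad\Pi_n^*\to\gamma\quad\text{if }\tau>\tau_*.
\]
\end{thm}
\begin{proof}
See Section \ref{SecPfAiry}.
\end{proof}

Closer to the unit root, the power is lost gradually. Let $\Phi$ be the standard Gaussian distribution function and $z_{1-\gamma}=\Phi^{-1}(1-\gamma)$.

\begin{thm}\label{ThmGauss}
Assume \ref{A1}--\ref{A3}. Fix $3/4<\alpha_0<1$ and $\alpha_1\in(\alpha_0,+\infty]$, and suppose that $s\sim\tau\,n^{2-2\alpha_0}$ with $\tau>0$. Then
\[
\Pi_n^*\longrightarrow\Phi\Big(\frac{c}{\sqrt{6\tau}}-z_{1-\gamma}\Big).
\]
\end{thm}
\begin{proof}
See Section \ref{SecPfGauss}.
\end{proof}

Neither limit depends on $\alpha_1$. Since $\Pi_n\le\Pi_n^*$, both theorems also bound the power of every test that does not know $(\beta,\sigma)$.

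\section{The Least Favourable Interventions}\label{SecEx}

Let $G_\delta(x,\cdot)=\cN((1-\delta)x,1)$ be the transition kernel of \eqref{AR1} without interventions, and let $\cD_0$ be the point mass at zero. The lower bounds rest on two examples. The comments in this section are informal.

\subsection{Resetting at a barrier}

For $0<L\le+\infty$ and $i\in\{0,1\}$, let
\begin{equation}\label{Barrier}
Q_i(x,\cdot)=G_{\delta_i}(x,\cdot)\ \text{ if }|x|<L,\qquad Q_i(x,\cdot)=\cD_0\ \text{ if }|x|\ge L.
\end{equation}
For $L^2\ll1/\delta_0$ this uses about $n/L^2$ interventions. Against a fixed alternative, the two drifts then differ by about $\delta_0L$ at each date. There are two ways to hide this difference. One is to make it statistically invisible, which needs $n\delta_0^2L^2\lesssim1$ and costs $n^2\delta_0^2$ resets. The other is to cancel it by coupling, which costs $n\delta_0L$ further interventions, for a total of $n\delta_0^{2/3}$ at the best $L$. These are the two terms of \eqref{Crit}.

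\subsection{Resetting at random}

In the second regime, one intervention can serve both purposes. Let $\nu(x)$ be the total variation distance between $G_{\delta_0}(x,\cdot)$ and $G_{\delta_1}(x,\cdot)$, and let
\begin{equation}\label{Soft}
Q(x,\cdot)=\begin{cases}\frac12\big(G_{\delta_0}+G_{\delta_1}\big)(x,\cdot)&\text{if }|x|<a_*(\sqrt{2\pi}/\delta_0)^{1/3},\\[2pt]
\big(G_{\delta_0}\wedge G_{\delta_1}\big)(x,\cdot)+\nu(x)\,\cD_0&\text{otherwise.}\end{cases}
\end{equation}
Near the origin the two hypotheses meet halfway. Further out, all the mass on which they disagree is sent to zero. The process is then reset at a rate proportional to $|x|$, which is why the Airy function appears.

For an order of magnitude, take $c=1$ and $\alpha_0=1/2$, the smallest test value used by \citet{BP23}. The threshold $\tau_*n^{2/3}$ is about $6$ for $n=100$, the typical length of their real series, and about $27$ for $n=1000$. These figures only evaluate the asymptotic formula.

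\section{Conclusion and Perspectives}\label{SecConclu}

With $n^{\zeta}$ reactive interventions, the range $0<\alpha_0<1$ on which the extent of instability can be tested shrinks to an interval ending at $\min(1-\zeta/2,\,3(1-\zeta)/2)$. We have not found the limit power at $\alpha_0=3/4$, where only Theorem \ref{ThmRate} applies. Nor have we proved that the constants of Theorems \ref{ThmAiry} and \ref{ThmGauss} can be attained when $(\beta,\sigma)$ is unknown. It would also be interesting to know the critical exponent for interventions that anticipate the noise.

\section{Technical Developments}\label{SecProofs}

Limits are taken along an arbitrary sequence of admissible laws, so they hold uniformly. The letter $C$ denotes constants that depend neither on $n$ nor on the law, and $n$ is assumed large. We write $Y_k^\circ=(1-\delta)Y_{k-1}+\veps_k$ for the value before intervention, and $\omega(x)=2\Phi(x)-1$. For $x\ge0$, we have $\dE[\sgn(\veps_1+x)]=\omega(x)\le2x/\sqrt{2\pi}$, and the total variation distance between $\cN(0,1)$ and $\cN(x,1)$ is $\omega(x/2)$.

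\subsection{Known results}

We use the following facts.
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} \textit{Azuma--Hoeffding inequality}. If each of $n$ martingale differences lies, given the past, in an interval of length $d$, then their sum exceeds $t>0$ with probability at most $\exp(-2t^2/nd^2)$.
\item\label{K2} \textit{Martingale central limit theorem} \citep[Ch.~VIII]{Pollard84}. If $(z_k)$ is a predictable array bounded by a deterministic $o(1)$, and $\sum z_k^2\to\mu^2$ in probability, then $\sum z_k\veps_k$ converges in law to $\cN(0,\mu^2)$.
\item\label{K3} \textit{Asymptotic Neyman--Pearson bound} \citep[Chs.~6 and 15]{vdV98}. Suppose that $\ln(d\dQ_1/d\dQ_0)$ converges in law under $\dQ_0$ to $\cN(-\mu^2/2,\mu^2)$, with $\mu>0$. Then tests of level $\gamma+o(1)$ have power at most $\Phi(\mu-z_{1-\gamma})+o(1)$.
\item\label{K4} \textit{Airy and Scorer functions} \citep[Ch.~9]{NIST}. On $[0,\infty)$, $\Ai$ is positive, $\Ai''(z)=z\Ai(z)$, and $\Ai$ and $\Ai'$ decay exponentially. The Scorer function satisfies $\Gi''(z)=z\Gi(z)-1/\pi$, with $\Gi(z)=O(z^{-1})$ and $\Gi'(z)=O(z^{-2})$ at $+\infty$.
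\end{enumerate}

\subsection{Technical lemmas}

\begin{lem}\label{LemCoupling}
Let $Q$ be a Markov kernel with $Q(x,\cdot)\le G_{\delta_0}(x,\cdot)+G_{\delta_1}(x,\cdot)+\cD_0$, and let $\dQ$ be the law of its first $n$ steps from zero. For $\delta\in\{\delta_0,\delta_1\}$, let $q(x)$ be the total variation distance between $Q(x,\cdot)$ and $G_\delta(x,\cdot)$. The chain can be written as \eqref{AR1}, with \ref{A1}, $(\xi_k)$ adapted, and
\[
\dP(\xi_k\ne0\mid\cF_{k-1})=q(Y_{k-1}).
\]
If $N$ is the number of non-zero $\xi_k$, then some admissible law with parameter $\delta$ is within $\dP(N>s)+o(1)$ of $\dQ$ in total variation.
\end{lem}
\begin{proof}
Given $\cF_{k-1}$, draw $(Y_k^\circ,Y_k)$ from a maximal coupling of $G_\delta(Y_{k-1},\cdot)$ and $Q(Y_{k-1},\cdot)$. Set $\veps_k=Y_k^\circ-(1-\delta)Y_{k-1}$ and $\xi_k=Y_k-Y_k^\circ$. To get an admissible law, keep the same noise and replace $\xi_k$ by zero if $|\xi_k|>n^2$ or if $s$ interventions have already occurred. With probability $1-o(1)$, both $|Y_k|$ and $|Y_k^\circ|$ are at most $|Y_{k-1}|+\ln n$ for all $k$, so that $|\xi_k|\le2n\ln n$. On this event the path is unchanged unless $N>s$.
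\end{proof}

\begin{lem}\label{LemTaylor}
Let $g$ have a Lipschitz derivative, with $yg'(y)$ bounded. Suppose that $g''\ge f$ almost everywhere, where $f$ is bounded and Lipschitz. Then for all $y,z\in\dR$, $0\le\delta\le1/2$ and $\ell\ge1$,
\begin{gather}
|g((1-\delta)y+z)-g(y)|\le C(\delta+|z|),\label{Lip}\\
\dE\big[g((1-\delta)y+\veps_1/\ell)\big]-g(y)\ge\frac{f(y)}{2\ell^2}-C(\delta+\ell^{-3}).\label{Ito}
\end{gather}
\end{lem}
\begin{proof}
The derivative $g'$ is bounded, and $|g((1-\delta)x)-g(x)|\le C\delta$ because $xg'(x)$ is bounded. Taking $x=y+z$ gives $|g((1-\delta)y+z)-g(y+z)|\le C\delta(1+|z|)$, and \eqref{Lip} follows. By Taylor's formula, $g(y+z)-g(y)\ge g'(y)z+f(y)z^2/2-C|z|^3$. Setting $z=\veps_1/\ell$ and taking expectations gives \eqref{Ito}.
\end{proof}

\begin{lem}\label{LemAiry}
Equation \eqref{EqAiry} has a unique root $a_*$ in $(0,6^{1/3})$. There is an even $\mathcal C^2$ function $u:\dR\to(0,1]$, non-increasing on $[0,\infty)$, with $u(0)=1$, $u(a_*)=1/2$ and
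\begin{equation}\label{HJB}
-\tfrac12u''(y)+|y|\min\big(u(y),\tfrac12\big)=\kappa\qquad\text{for all }y\in\dR.
\end{equation}
Moreover $yu'(y)$ is bounded, and $u''$ is bounded and Lipschitz.
\end{lem}
\begin{proof}
The left side of \eqref{EqAiry} minus the right side tends to $+\infty$ as $a\to0$. It is negative at $a=6^{1/3}$, where the left side vanishes and $2\kappa_a=a/2$. So there is a root $a$. Define
\[
u(y)=1-\kappa_ay^2+\frac{y^3}6\ \text{ on }[0,a],\qquad u(y)=2^{1/3}\pi\kappa_a\Gi(2^{1/3}y)+C_0A(y)\ \text{ on }[a,\infty).
\]
The first expression equals $1/2$ at $a$, and we choose $C_0$ so that the second does too. The first piece satisfies $u''=y-2\kappa_a$. It decreases, because $a<4\kappa_a$, and $u'(a^-)=a^2/6-1/a<0$.

By \ref{K4}, the second piece satisfies $u''=2yu-2\kappa_a$, with $u=O(y^{-1})$ and $u'=O(y^{-2})$. Since $A''=2yA$, we have $(u'A-uA')'=-2\kappa_aA$, and therefore
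\[
u'(a^+)A(a)=\tfrac12A'(a)+2\kappa_a\int_a^\infty A(y)\,dy=-\int_a^\infty(y-2\kappa_a)A(y)\,dy.
\]
Thus \eqref{EqAiry} says that $u'(a^+)=u'(a^-)$. The second derivatives also agree at $a$.

On $(a,\infty)$, $u$ has no non-positive minimum, since $u''<0$ at such a point. So $u>0$. Then $u'$ has no positive maximum there, since $u'''=2yu'+2u>0$ at such a point. So $u'\le0$. The even extension of $u$ therefore solves \eqref{HJB} with constant $\kappa_a$. The stated bounds follow from the expressions of $u''$ and $u'''$.

Finally, $a\mapsto\kappa_a$ is strictly decreasing on $(0,6^{1/3})$. Two roots would give bounded solutions $u_1,u_2$ with constants $\kappa_1>\kappa_2$. Then $d=u_2-u_1$ would satisfy $d(0)=d'(0)=0$, and $d''\ge2(\kappa_1-\kappa_2)$ wherever $d\ge0$. It would be unbounded, a contradiction.
\end{proof}

The last lemma is a block small-ball argument in the spirit of \citet{Simch18}. The blocks are short enough for most of them to be free of interventions.

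\begin{lem}\label{LemBall}
Assume \ref{A1}--\ref{A3} with $\sigma=1$, $s=o(n)$ and $0\le\delta\le\delta_0$, and take $\ell$ as in \eqref{DefRate}. There is a constant $\eta>0$ such that, with probability tending to one,
\[
\forall\,v\in\cV,\qquad\#\{k<n:\ |v^T\Psi_k|\ge\eta\|v\|\}\ge\eta n.
\]
If the $\xi_k$ are deterministic, this also holds with $\ell=\delta_0^{-1/2}$.
\end{lem}
\begin{proof}
Let $\Delta=\delta_0-\delta$ and $R(z)=v_2+\dots+v_pz^{p-2}$. Then $v^T\Psi_k=g(B)(\veps_k+\xi_k)$, where the power series $g$ is given by
\[
\Theta_\beta(z)g(z)=\Big[R(z)+\frac{v_1/\ell}{1-\rho z}\Big]+\frac{\Delta zR(z)}{1-\rho z}.
\]
Let $m=\lfloor\ell^2/8\rfloor$, which tends to infinity, and let $\|\cdot\|_{(m)}$ be the Euclidean norm of the first $m$ coefficients. The last term has norm at most $C\Delta\ell\|v\|=o(\|v\|)$. In the bracket, the first $p-1$ coefficients are $v_2,\dots,v_p$ up to $O(\|v\|/\ell)$. The next $m-p+1$ have modulus at least $7|v_1|/(8\ell)$, since $\rho^m\ge1-m\delta_0\ge7/8$. As $\|\Theta_\beta g\|_{(m)}\le C\|g\|_{(m)}$, we obtain $\|g\|_{(m)}\ge\|v\|/C$.

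Take $J=\lfloor(n-1)/2m\rfloor\sim4(n\delta_0+s)$ consecutive blocks of $2m$ dates. Within a block, let $\Psi_k^\circ$ be the vector obtained from the same noise after deleting the interventions of that block. Given the past of the block, $v^T\Psi_k^\circ$ is Gaussian with variance at least $\|g\|_{(m)}^2$ at each of its last $m$ dates. For small $\eta$, the event $|v^T\Psi_k^\circ|<\eta\|v\|$ thus has conditional probability at most $1/8$ at these dates.

Call the block good if $|v^T\Psi_k^\circ|\ge\eta\|v\|$ at $m/2$ dates or more. By Markov's inequality this has conditional probability at least $3/4$. By \ref{K1}, every $v\in\cV$ has at least $J/2$ good blocks, except with probability at most $(2n+1)^pe^{-J/8}\to0$. At most $s\le J/3$ blocks contain an intervention. This leaves $J/6$ good blocks on which $\Psi_k=\Psi_k^\circ$, hence $Jm/12\sim n/24$ suitable dates.

Deterministic interventions do not affect conditional variances. In that case we apply the same argument directly to $\Psi_k$, with $\ell=\delta_0^{-1/2}$, and discard no block.
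\end{proof}

\subsection{Proof of Theorem \ref{ThmRate}}\label{SecPfRate}

\textit{Part (i).} Let $\Delta=\delta_0-\delta_1$ and $\eta=\Delta/r_n\to0$. Use the kernels \eqref{Barrier} with $L^2=n/(\eta s)$, and call $\dQ_0,\dQ_1$ their laws. If $s=0$ there are no resets, and the terms involving $L$ below are omitted. Set $Z_k=Y_{k-1}\ind_{\{|Y_{k-1}|<L\}}$. Under $\dQ_i$,
\[
\dE[Y_k^2]\le\dE[Y_{k-1}^2]-\delta_i\,\dE[Z_k^2]-L^2\,\dP(|Y_{k-1}|\ge L)+1 .
\]
Summing over $k$ shows that the expected number of resets is at most $n/L^2=\eta s$. By Markov's inequality and Lemma \ref{LemCoupling}, $\dQ_i$ is within $o(1)$ of an admissible law with parameter $\delta_i$. The same sum shows that $I=\sum_k\dE_{\dQ_0}[Z_k^2]\le n/\delta_0$, and clearly $I\le nL^2$. Hence $I\le2n\ell^2/\eta$ and
\[
\Delta^2I\le2\eta\,(1+s/\sqrt n)^2 .
\]
If $s\le\sqrt n$, the Kullback--Leibler divergence of $\dQ_0$ from $\dQ_1$ is $\Delta^2I/2\le4\eta$, and we apply Pinsker's inequality. If $s>\sqrt n$, we apply Lemma \ref{LemCoupling} to the kernel $Q_0$ with the parameter $\delta_1$. Then $q(x)\le\ind_{\{|x|\ge L\}}+\Delta|x|\ind_{\{|x|<L\}}$, so that
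\[
\dE[N]\le\eta s+\Delta\sqrt{nI}\le(\eta+3\sqrt\eta)\,s .
\]
In both cases a law of $\cH_0$ and a law of $\cH_1$ are within $o(1)$ of each other, so $\Pi_n^*\to\gamma$.

\smallskip

\textit{Part (ii).} The test is scale invariant, so let $\sigma=1$. Under $\cH_0$ we have $e_k(\beta)=\veps_k+\xi_k$. For $b=\beta$, the sum in \eqref{SignTest} is then at most $2s+\sum w_k(v)\sgn(\veps_k)$. By \ref{K1} and a union bound over $v$, the level is at most $\gamma$.

Under $\cH_1$, let $\Delta=\delta_0-\delta$ and $H=\sqrt n\,\ell\Delta$. The assumption gives $H/(1+s/\sqrt n)\to\infty$. It also gives $(s/n)^{3/2}\le r_n=o(\delta_0)$, so $s\ln n=o(n)$. Note that $\ell\Delta\le\sqrt{\delta_0}$. All the estimates below are uniform in $b\in\cB$.

\textit{Step 1: choice of $v$.} Let $P(z)=(\Theta_b(z)-\Theta_\beta(z))/z$. Then $e_k(b)=\veps_k+\xi_k+D(B)X_{k-1}$, where
\begin{equation}\label{TwoForms}
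D(z)=(1-\rho_0z)P(z)+\Delta\Theta_\beta(z)=(1-\rho z)P(z)+\Delta\Theta_b(z).
\end{equation}
Dividing $\Theta_\beta$ by $1-\rho_0z$ in the first form gives $D(B)X_k=h^T\Psi_k$, with
\[
h_1=\ell\Delta\,\Theta_\beta(1/\rho_0),\qquad(h_2,\dots,h_p)^T=\beta-b+O(\Delta).
\]
By \ref{A2}, the polynomials $\Theta_b$ are uniformly bounded away from zero near $z=1$. Hence $\|h\|\asymp\ell\Delta+\|\beta-b\|$. Let $v$ be a point of $\mathbb Z^p$ nearest to $\sqrt n\,h$. Then $\|v\|\asymp\sqrt n\|h\|$ and
\begin{equation}\label{Round}
H/C\le\|v\|\le C\sqrt n,\qquad|\sqrt n\,h^T\Psi_k-v^T\Psi_k|\le\tfrac12\|\Psi_k\|_1 .
\end{equation}
In particular $v\in\cV$.

\textit{Step 2: many weights are non-zero.} Let $V_k=X_k-\rho X_{k-1}=\Theta_\beta(B)^{-1}(\veps_k+\xi_k)$. Call the date $k$ calm if $|V_{k-i}|\le\sqrt H$ for $0\le i\le p-2$. The coefficients of $1/\Theta_\beta$ decay geometrically, uniformly on $\cB$. So the interventions contribute at most $1$ to $V_k$ unless one of them occurred in the last $C\ln n$ dates, and the noise contributes a term of bounded variance. Therefore all but $o_p(n)$ dates are calm.

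At a calm date, $X_{k-i}=\rho^{-i}X_k+O(\sqrt H)$ for $i\le p-1$. Since $V^0_k=V_k+\Delta X_{k-1}$ and $\Delta\le1/\ell$, this and the second form in \eqref{TwoForms} give
\[
\|\Psi_k\|_1\le C\big(|X_k|/\ell+\sqrt H\big),\qquad h^T\Psi_k=\Delta\Theta_b(1/\rho)X_k+O\big(\sqrt H\,\|h\|\big).
\]
Eliminating $X_k$ and using \eqref{Round}, we get
\[
\|\Psi_k\|_1\le\frac CH\big(|v^T\Psi_k|+\|\Psi_k\|_1\big)+\frac{C\|v\|}{\sqrt H}.
\]
As $H\to\infty$, a calm date with $|v^T\Psi_k|\ge\eta\|v\|$ has $w_{k+1}(v)\ne0$. By Lemma \ref{LemBall}, with probability tending to one there are at least $\eta n/2$ such dates, for every $b$.

\textit{Step 3: conclusion.} If $w_k(v)\ne0$, then $w_k(v)h^T\Psi_{k-1}\ge|v^T\Psi_{k-1}|/(2\sqrt n)$ by \eqref{Round}. So the sum in \eqref{SignTest} is at least $S(v)-2s$, where
\[
S(v)=\sum_{k=1}^n|w_k(v)|\,\sgn\Big(w_k(v)\veps_k+\frac{|v^T\Psi_{k-1}|}{2\sqrt n}\Big)
\]
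depends on $b$ only through $v$. By \ref{K1}, with probability at least $1-1/H$, every $S(v)$ with $v\in\cV$ is at least its compensator minus $t(v,1/H)$. For the chosen $v$, Step 2 shows that the compensator is at least
\[
\frac{\eta n}2\,\omega\Big(\frac{\eta\|v\|}{2\sqrt n}\Big)\ge\frac{\sqrt n\,\|v\|}C .
\]
Since $\|v\|\ge H/C$, we have $4s+t(v,\gamma)+t(v,1/H)=o(\sqrt n\|v\|)$. Thus \eqref{SignTest} holds with probability tending to one. \qed

\subsection{Proof of Proposition \ref{PropMed}}\label{SecPfMed}

Let $\sigma=1$ and $t=K(n^{-1/2}+s/n)/\ell$, with $K>0$ fixed and $\ell$ as in the relevant part of Lemma \ref{LemBall}. The number of ratios above $\rho+t$, minus the number below, is at most
\[
2s+\sum_{k=1}^n\sgn(X_{k-1})\sgn(\veps_k-tX_{k-1})=2s-\sum_{k=1}^n\omega(t|X_{k-1}|)+M_n,
\]
where $M_n$ is a martingale with $\dE[M_n^2]\le n$. By Lemma \ref{LemBall} with $v=1$, the last sum is at least $\eta n\,\omega(\eta t\ell)\ge\eta^2K(\sqrt n+s)/2$ with probability tending to one. For large $K$, the whole expression is therefore negative with probability arbitrarily close to one, and then $\widehat\rho_n\le\rho+t$. The other side is symmetric. \qed

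\subsection{Proof of Theorem \ref{ThmAiry}}\label{SecPfAiry}

In this proof we set $\ell=(\sqrt{2\pi}/\delta_0)^{1/3}$ and $m=n/\ell^2$. Then $s\sim(\tau/\tau_*)\kappa m$, and $m/\sqrt n\to\infty$ because $\alpha_0<3/4$. Write $y=x/\ell$ and $U(x)=u(y)$. Lemma \ref{LemTaylor}, applied to $u$ and $-u$, gives
\begin{equation}\label{DriftU}
G_\delta U(x)-U(x)=\frac{u''(y)}{2\ell^2}+O(\ell^{-3})
\end{equation}
uniformly in $x\in\dR$ and $0\le\delta\le\delta_0$. Let $I_x$ be the set of points within $\ln n$ of $(1-\delta)x$ or of $\rho_0x$. Its complement has mass $O(n^{-3})=O(\ell^{-3})$ under $G_\delta(x,\cdot)$ and $G_{\delta_0}(x,\cdot)$. By \eqref{Lip},
\begin{equation}\label{Local}
|U(x')-U(x)|\le C(\ln n)/\ell=o(1)\qquad\text{for }x'\in I_x .
\end{equation}

\smallskip

\textit{The case $\tau>\tau_*$.} Apply Lemma \ref{LemCoupling} to the kernel \eqref{Soft}, with either parameter $\delta_0$ or $\delta_1$. In both cases $q(x)=\nu(x)/2$ for $|y|<a_*$ and $q(x)=\nu(x)$ otherwise. Also $\nu(x)\le\delta_0|x|/\sqrt{2\pi}=|y|/\ell^2$. We claim that, uniformly in $x$,
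\begin{equation}\label{DriftQ}
QU(x)-U(x)\ge(1-o(1))\,q(x)-(\kappa+o(1))\,\ell^{-2}.
\end{equation}
For $|y|<a_*$, this follows from \eqref{DriftU} and $u''(y)/2=|y|/2-\kappa$. For $|y|\ge a_*$, we use $U(0)=1$ to write
\[
QU(x)=G_{\delta_0}U(x)+\int(1-U(x'))\,(G_{\delta_0}-G_{\delta_1})^+(x,dx').
\]
By \eqref{Local}, the integral is at least $(1-u(y)-o(1))\nu(x)-O(\ell^{-3})$. By \eqref{DriftU} and \eqref{HJB}, $G_{\delta_0}U(x)-U(x)\ge u(y)\nu(x)-\kappa\ell^{-2}-O(\ell^{-3})$. Adding the two bounds proves \eqref{DriftQ}.

Let $\bar N=\sum_kq(Y_{k-1})$ and $M_n=\sum_k[U(Y_k)-QU(Y_{k-1})]$. Summing \eqref{DriftQ} and using $U(Y_n)\le U(0)$ gives
\[
(1-o(1))\bar N\le(\kappa+o(1))m-M_n .
\]
Taking expectations, $\dE[\bar N]=O(m)$. By \eqref{Lip}, the increments of $M_n$ have conditional variance at most $C\ell^{-2}+q(Y_{k-1})$. Those of the martingale $N-\bar N$ have conditional variance at most $q(Y_{k-1})$. Both martingales are therefore $O_p(\sqrt m)$, so $N\le(\kappa+o_p(1))m$ and $\dP(N>s)\to0$. A law of $\cH_0$ and a law of $\cH_1$ are thus within $o(1)$ of the same law $\dQ$, and $\Pi_n^*\to\gamma$.

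\smallskip

\textit{The case $\tau<\tau_*$.} The same function $u$ provides the test. Fix $0<\eta<1$ with $\tau<(1-\eta)\tau_*$, and let $\bar U=\eta+(1-\eta)U$. Define the following functions of $(x,x')$:
\[
W=\Big(\bar U(x')-\big(\bar U(x)-\tfrac12\big)^+\Big)^+,\qquad F=\min(W,1-W),\qquad S=\sgn(x)\sgn(x'-\rho_0x).
\]
Both functions $\phi^\pm=W\pm FS$ take values in $[0,1]$. With the kernels acting on the second variable, let
\[
T^+=\sum_{k=1}^n\big[\phi^+(Y_{k-1},Y_k)-G_{\delta_0}\phi^+(Y_{k-1})\big],\qquad
T^-=\sum_{k=1}^n\big[\phi^-(Y_{k-1},Y_k)-G_{\delta}\phi^-(Y_{k-1})\big].
\]
We reject $\cH_0$ when $T^+>s+\sqrt{n\ln(1/\gamma)/2}$. The variable $T^-$ involves the true $\delta$ and is used only in the analysis.

Replacing the second argument $Y_k$ by $Y_k^\circ$ changes each sum by at most $s$. Under $\cH_0$ it turns $T^+$ into a martingale, so the level is at most $\gamma$ by \ref{K1}. Under $\cH_1$ it turns $T^-$ into a martingale, so $T^-\le s+O_p(\sqrt n)$. We shall prove that, for $0\le\delta\le\delta_1$ and for \emph{every} path,
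\begin{equation}\label{Pathwise}
T^++T^-\ge\big(2(1-\eta)\kappa-o(1)\big)m .
\end{equation}
Under $\cH_1$ this gives $T^+-s\ge2\kappa(1-\eta-\tau/\tau_*)m-o_p(m)$. Since $m/\sqrt n\to\infty$, the power then tends to one.

With $(x,x')=(Y_{k-1},Y_k)$, the $k$-th term of $T^++T^-$ is
\begin{equation}\label{Term}
\big[2W(x,x')-G_{\delta_0}W(x)-G_\delta W(x)\big]+(G_\delta-G_{\delta_0})(FS)(x).
\end{equation}
We always have $W\ge\bar U(x')-(\bar U(x)-\frac12)^+$. By \eqref{Local} and $\bar U\ge\eta$, equality holds on $I_x$. So by \eqref{DriftU} the bracket is at least
\[
2\big(\bar U(x')-\bar U(x)\big)-(1-\eta)u''(y)\,\ell^{-2}-O(\ell^{-3}).
\]
Next let $\Delta=\delta_0-\delta$, so that $\Delta\sim\delta_0$. We have $(G_\delta-G_{\delta_0})S(x)=\omega(\Delta|x|)$, and the measure $|G_\delta-G_{\delta_0}|(x,\cdot)$ has mass at most $2\omega(\Delta|x|)$. On $I_x$, $F=\min(\bar U(x),\frac12)+o(1)$. By concavity, $\min(\bar U(x),\frac12)\ge(1-\eta)\min(u(y),\frac12)+\eta/2$. Therefore
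\[
(G_\delta-G_{\delta_0})(FS)(x)\ge\Big((1-\eta)\min\big(u(y),\tfrac12\big)+\frac\eta4\Big)\,\omega(\Delta|x|)-O(\ell^{-3}).
\]
Thus \eqref{Term} is at least $2(\bar U(x')-\bar U(x))+\ell^{-2}(\Gamma_n(y)-o(1))$, where
\[
\Gamma_n(y)=-(1-\eta)u''(y)+\Big((1-\eta)\min\big(u(y),\tfrac12\big)+\frac\eta4\Big)\,\ell^2\omega(\Delta\ell|y|).
\]
Since $\Delta\ell\sim\sqrt{2\pi}\,\ell^{-2}$, we have $\ell^2\omega(\Delta\ell|y|)\to2|y|$ uniformly on compact sets. Fix $y_0$ such that $\eta y_0/4\ge2\kappa+\sup|u''|$. For $|y|\le y_0$, \eqref{HJB} gives $\Gamma_n(y)\ge2(1-\eta)\kappa-o(1)$. For $|y|>y_0$, monotonicity gives $\ell^2\omega(\Delta\ell|y|)\ge y_0$, so $\Gamma_n(y)\ge2\kappa$. When we sum over $k$, the terms in $\bar U$ telescope to at least $-2$, and \eqref{Pathwise} follows. \qed

\subsection{Proof of Theorem \ref{ThmGauss}}\label{SecPfGauss}

In this proof we set $\ell=\sqrt{n/s}$ and $\mu=c/\sqrt{6\tau}$. Then $s$ and $\ell$ grow polynomially, and
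\[
\delta_0\ell^2\to0,\qquad s\ln n=o(\sqrt n),\qquad\delta_0^2\,n\ell^2/6\to\mu^2 .
\]
The factor $1/6$ is the mean square of a Brownian motion reset to zero at $\pm1$. It is familiar in event-based control, see \citet{AB02}. Fix $0<\eta<1$.

\smallskip

\textit{No test does better.} Use the kernels \eqref{Barrier} with $L=(1+\eta)\ell$. Let $y_k=Y_k/L$ and $m=n/L^2=s/(1+\eta)^2$, let $N$ be the number of resets, and define $Z_k$ as in Section \ref{SecPfRate}. Work under $\dQ_0$ or $\dQ_1$.

If $|y_{k-1}|<1$, the increments of $y_k^2$ and $y_k^4$ have conditional means $L^{-2}(1+o(1))$ and $L^{-2}(6y_{k-1}^2+o(1))$, and conditional variances $O(L^{-2})$. At a reset both increments are $-1+o_p(1)$, uniformly in $k$, because $\max_k|y_k|\le1+\max_k|\veps_k|/L$. Summing the increments gives
\[
\frac{n-N}{L^2}-N(1+o_p(1))=o_p(m),\qquad\frac6{L^4}\sum_{k=1}^nZ_k^2-N(1+o_p(1))=o_p(m).
\]
Hence $N/m\to1$ and $\sum Z_k^2/(nL^2)\to1/6$ in probability. In particular $\dP(N>s)\to0$, and by Lemma \ref{LemCoupling} each $\dQ_i$ is within $o(1)$ of a law of $\cH_i$. With $\Delta=\delta_0-\delta_1\sim\delta_0$, we have under $\dQ_0$
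\[
\ln\frac{d\dQ_1}{d\dQ_0}=\Delta\sum_{k=1}^nZ_k\veps_k-\frac{\Delta^2}2\sum_{k=1}^nZ_k^2 .
\]
Here $\Delta|Z_k|\le\Delta L\to0$ and $\Delta^2\sum Z_k^2\to(1+\eta)^2\mu^2$ in probability. By \ref{K2} and \ref{K3},
\[
\limsup\Pi_n^*\le\Phi((1+\eta)\mu-z_{1-\gamma}).
\]

\smallskip

\textit{The bound is attained.} Let $w_k$ be the projection of $Y_{k-1}/\ell$ onto $[-1,1]$. We first show that, for $0\le\delta\le\delta_0$ and all admissible interventions,
\begin{equation}\label{Info}
\frac1n\sum_{k=1}^nw_k^2\ge\frac16-o_p(1).
\end{equation}
Let $g(y)=(2y^2-y^4)/6$ for $|y|\le1$ and $g(y)=1/6$ otherwise. Lemma \ref{LemTaylor} applies with $f(y)=2/3-2\min(y^2,1)$. So $g(Y_k^\circ/\ell)-g(Y_{k-1}/\ell)$ has conditional mean at least $\ell^{-2}(1/3-w_k^2-o(1))$ and conditional variance $O(\ell^{-2})$. Each intervention lowers $g$ by at most $1/6$. As $n/\ell^2=s$,
\[
\frac16\ge g(Y_n/\ell)\ge s\Big(\frac13-\frac1n\sum_{k=1}^nw_k^2-o(1)\Big)-\frac s6-O_p(\sqrt s),
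\]
which proves \eqref{Info}.

Following an idea of \citet{LS83}, we stop once the guaranteed information has been collected. Let $v_n=(1-\eta)n/6$, and let $K$ be the first $j\le n$ with $\sum_{k\le j}w_k^2\ge v_n$, or $K=n$ if there is none. By \eqref{Info}, $v_n^{-1}\sum_{k\le K}w_k^2\to1$ in probability. The event $\{K\ge k\}$ is in $\cF_{k-1}$, so by \ref{K2} the variable $M=v_n^{-1/2}\sum_{k\le K}w_k\veps_k$ converges in law to $\cN(0,1)$. Let $\psi$ be the projection onto $[-\ln n,\ln n]$, and reject $\cH_0$ when
\[
T=v_n^{-1/2}\sum_{k\le K}w_k\,\psi(Y_k-\rho_0Y_{k-1})>z_{1-\gamma}+\eta .
\]
With $\Delta=\delta_0-\delta$, the argument of $\psi$ is $\veps_k+\xi_k+\Delta Y_{k-1}$. Removing the $\xi_k$ from these arguments changes $T$ by at most $2s(\ln n)/\sqrt{v_n}\to0$. Moreover $\max_k|\veps_k|\le\ln n-1$ with probability tending to one. Under $\cH_0$ this gives $T=M+o_p(1)$, so the level is at most $\gamma$ for large $n$.

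Under $\cH_1$, we have $\Delta\sim\delta_0$ and $\Delta\ell\to0$. On the same event, the monotonicity of $\psi$ gives
\[
w_k\psi(\veps_k+\Delta Y_{k-1})\ge w_k\psi(\veps_k+\Delta\ell w_k)=w_k\veps_k+\Delta\ell w_k^2 .
\]
Hence $T\ge M+\sqrt{1-\eta}\,\mu-o_p(1)$, and $\liminf\Pi_n^*\ge\Phi(\sqrt{1-\eta}\,\mu-z_{1-\gamma}-\eta)$. Letting $\eta\to0$ in the two bounds completes the proof. \qed

\subsection{A dominant root near $-1$}\label{SecNeg}

Suppose that $\lambda_1=-1$. Then $(-1)^kX_k$ satisfies \eqref{Model} with $\lambda_1=1$, stable polynomial $\Theta_\beta(-z)$, noise $(-1)^k\veps_k$ and interventions $(-1)^k\xi_k$. Assumptions \ref{A1}--\ref{A3} are preserved. All the results therefore hold, with the procedures applied to the transformed series.

\begin{thebibliography}{99}

\bibitem[{\AA}str\"om and Bernhardsson(2002)]{AB02} K. J. {\AA}str\"om and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. \textit{Proc. 41st IEEE Conf. Decision and Control}, 2002.

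\bibitem[Badreau and Pro\"ia(2023)]{BP23} M. Badreau and F. Pro\"ia. Testing for the extent of instability in nearly unstable processes. arXiv:2310.13444, 2023.

\bibitem[Bhatia et al.(2016)]{Bhatia16} K. Bhatia, P. Jain, P. Kamalaruban and P. Kar. Efficient and consistent robust time series analysis. arXiv:1607.00146, 2016.

\bibitem[Blough(1992)]{Blough92} S. R. Blough. The relationship between power and level for generic unit root tests in finite samples. \textit{J. Appl. Econometrics}, 7, 1992.

\bibitem[Campbell and Dufour(1995)]{CD95} B. Campbell and J.-M. Dufour. Exact nonparametric orthogonality and random walk tests. \textit{Rev. Econ. Stat.}, 77, 1995.

\bibitem[Cavaliere(2005)]{Cav05} G. Cavaliere. Limited time series with a unit root. \textit{Econometric Theory}, 21, 2005.

\bibitem[Cavaliere and Georgiev(2009)]{CG09} G. Cavaliere and I. Georgiev. Robust inference in autoregressions with multiple outliers. \textit{Econometric Theory}, 25, 2009.

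\bibitem[Chen et al.(2018)]{CGR18} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \textit{Ann. Statist.}, 46, 2018.

\bibitem[Chong and Mies(2025)]{CM25} C. H. Chong and F. Mies. Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229, 2025.

\bibitem[Faust(1996)]{Faust96} J. Faust. Near observational equivalence and theoretical size problems with unit root tests. \textit{Econometric Theory}, 12, 1996.

\bibitem[Giraitis and Phillips(2006)]{GP06} L. Giraitis and P. C. B. Phillips. Uniform limit theory for stationary autoregression. \textit{J. Time Ser. Anal.}, 27, 2006.

\bibitem[Huber(1965)]{Huber65} P. J. Huber. A robust version of the probability ratio test. \textit{Ann. Math. Statist.}, 36, 1965.

\bibitem[Hurwicz(1950)]{Hurwicz50} L. Hurwicz. Least-squares bias in time series. In \textit{Statistical Inference in Dynamic Economic Models}. Wiley, 1950.

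\bibitem[Kanakeri and Mitra(2025)]{KM25} V. Kanakeri and A. Mitra. Outlier-robust linear system identification under heavy-tailed noise. arXiv:2501.00421, 2025.

\bibitem[Kim and Lavaei(2024)]{KL24} J. Kim and J. Lavaei. Prevailing against adversarial noncentral disturbances: exact recovery of linear systems with the $l_1$-norm estimator. arXiv:2410.03218, 2024.

\bibitem[Kim and Lavaei(2026)]{KL26} J. Kim and J. Lavaei. System identification under noise and attack regimes: agnostic and composite robustness. arXiv:2602.07288, 2026.

\bibitem[Lai and Siegmund(1983)]{LS83} T. L. Lai and D. Siegmund. Fixed accuracy estimation of an autoregressive parameter. \textit{Ann. Statist.}, 11, 1983.

\bibitem[Lucas(1995)]{Lucas95} A. Lucas. An outlier robust unit root test with an application to the extended Nelson--Plosser data. \textit{J. Econometrics}, 66, 1995.

\bibitem[Olver et al.(2010)]{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. \textit{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

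\bibitem[Perron(1989)]{Perron89} P. Perron. The Great Crash, the oil price shock, and the unit root hypothesis. \textit{Econometrica}, 57, 1989.

\bibitem[Phillips and Magdalinos(2007)]{PM07} P. C. B. Phillips and T. Magdalinos. Limit theory for moderate deviations from a unit root. \textit{J. Econometrics}, 136, 2007.

\bibitem[Pollard(1984)]{Pollard84} D. Pollard. \textit{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[Ruwanpathirana and Tyagi(2026)]{RT26} A. K. Ruwanpathirana and H. Tyagi. RobustLDS: learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906, 2026.

\bibitem[Simchowitz et al.(2018)]{Simch18} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. arXiv:1802.08334, 2018.

\bibitem[So and Shin(2001)]{SS01} B. S. So and D. W. Shin. An invariant sign test for random walks based on recursive median adjustment. \textit{J. Econometrics}, 102, 2001.

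\bibitem[van der Vaart(1998)]{vdV98} A. W. van der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
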